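# Event-Triggering without Acknowledgments for Single-Integrator Agents under Reset Control: Optimal Rules and the Critical ALOHA Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of event- and time-triggered control on shared networks usually employ a level trigger designed for a lossless link. We optimize over all causal triggers instead. The agents are $n$-dimensional single integrators with standard Brownian noise, a received packet resets the sender's error, and packets are not acknowledged. For independent losses with probability $p$, we find the optimal cost and an optimal rule in closed form, for all $p<1$ if $n\ge2$ and for $p\le0.3$ if $n=1$. The rule thresholds the distance to the value that the receivers are expected to hold. At every loss rate, it keeps more than half of its lossless relative saving over periodic control. We then consider pure ALOHA with random access delays, in the limit of many independent agents with stationary, sign-symmetric triggers. For every $n$, we determine the load below which some trigger beats time division multiple access and above which none does. For scalar agents, this load is approximately $0.167$.

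**Keywords:** Event-triggered control, Multi-agent systems, Control with data loss, Optimal stopping, Random access.

## 1. Introduction

For a noisy integrator, Åström and Bernhardsson (2002) showed that event-triggered control (ETC) attains one third of the variance of time-triggered control (TTC) at the same average rate. Rabi and Johansson (2009) and Blind and Allgöwer (2013) asked whether this gain survives on a shared medium. Meister, Dürr and Allgöwer (2022) carried the question over to consensus.

These studies rest on a common formula. Packet loss with probability $p$ adds $p/(1-p)$ times the mean inter-event time to the variance, under level triggering and periodic triggering alike. The relative advantage of ETC therefore vanishes as losses grow, and collision-free time division multiple access (TDMA) wins on a busy medium. Since the trigger is fixed in these comparisons, they leave open which of these effects belong to ETC and which belong to that particular trigger.

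Optimal triggers are known when the sender knows the receiver's error. This includes lossless links (Henningsson, 2012; Andrén et al., 2017), random delays (Sun et al., 2020) and acknowledged losses (Chakravorty and Mahajan, 2020; Pan et al., 2023). Chen et al. (2020) analyze threshold rules for ALOHA with collision feedback.

Broadcasts, however, are typically not acknowledged. For this case, Dolk and Heemels (2017) design triggers with stability guarantees, and Huang et al. (2010) use a heuristic "suspected error" that accounts for possible losses. Zhu et al. (2026) optimize a class of feedback-free ALOHA protocols whose decisions do not depend on the state. We are not aware of an earlier solution of the Åström–Bernhardsson problem with unacknowledged losses for any $p>0$.

We keep the usual reset controller and optimize over all triggers. Our results are as follows.

- Under independent losses, one explicit rule is optimal for all $p$ in dimension $n\ge2$. For $n=1$, it is optimal exactly when $p\le2-\sqrt3$, and a version that sends each packet twice is optimal for $2-\sqrt3\le p\le0.3$. For $n=1$ and $p>0.3$, we locate the optimum only within a factor $4/3$.
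- Where the single-packet rule is optimal, acknowledgments from $K$ receivers with independent losses reduce their average error by a fraction of at most $O(1/K)$.
- For large unsynchronized ALOHA networks (Assumptions 2 and 3), we find the exact critical load against TDMA in every dimension. We also find the exact limiting cost, at all loads if $n\ge2$ and up to collision probability $0.3$ if $n=1$.

Thus, the vanishing advantage at equal loss rates is an artifact of level triggering. The defeat by TDMA on a busy ALOHA medium is not.

Section 2 describes the setup. Section 3 treats independent losses, and Section 4 treats losses caused by collisions. Section 5 evaluates the formulas, and Section 6 concludes.

## 2. Setup and Problem Formulation

Consider $N$ agents
$$
\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0\in\mathbb R^n,
$$
where the $v_i$ are independent standard Brownian motions. Agent $i$ knows its state and input, and hence $v_i$. At each of its triggering times, it broadcasts the current value of $v_i$.

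**Assumption 1.** Each packet reaches either all other agents or none. Triggering decisions do not use these outcomes.

Let $\hat v_i$ be the latest value received from agent $i$, initially zero. The agents apply the impulsive input $u_i\,\mathrm dt=\sum_{j\ne i}\mathrm d\hat v_j$. Then
$$
x_i-x_j=e_i-e_j,\qquad e_i:=v_i-\hat v_i,
$$
so a received packet resets the error of its sender. This controller uses broadcast information only (cf. Meister et al., 2024). Remark 1 treats the controller of Meister et al. (2022). The cost is
$$
J:=\limsup_{M\to\infty}\frac1M\int_0^M\sum_{i<j}\mathbb E|x_i-x_j|^2\,\mathrm dt .
$$

We first study a single sender and drop its index. A *triggering rule* consists of a filtration $(\mathcal F_t)$ for which $v$ is a Brownian motion, together with stopping times $t_1\le t_2\le\dots$. Memory, randomization and repeated packets are allowed. Let $\nu(t)$ count the packets up to time $t$. The *rate* is $\limsup_M\mathbb E\nu(M)/M$.

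In the *link problem*, there is no delay, and packets are lost with probability $p\in[0,1)$, independently of each other and of $\mathcal F_\infty$. Define
$$
D:=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E|e|^2\,\mathrm dt,\qquad C_n(p):=\inf\frac{RD}{n},
$$
where the infimum is over all rules of rate at most $R$. By Brownian scaling, it does not depend on $R$. Throughout,
$$
\alpha:=\frac1{n+2},\qquad \kappa:=\frac12-\alpha=\frac{n}{2(n+2)}.
$$
The additive loss formula recalled in Section 1 gives the reference values
$$
\frac{RD}{n}=\frac12+\frac p{1-p}\quad\text{(periodic)},\qquad
\frac{RD}{n}=\kappa+\frac p{1-p}\quad\text{(level)}, \tag{1}
$$
where the level rule triggers when $|v(t)-v(t_k)|$ reaches a fixed threshold.

## 3. Cost Analysis for Triggering Schemes

### 3.1 General Cost Analysis

Although the sender does not know $e$, it can compute
$$
y:=\mathbb E[e\mid\mathcal F_\infty],\qquad Y:=|y|^2,\qquad Z:=\mathbb E[|e|^2\mid\mathcal F_\infty],\qquad V:=Z-Y\ge0 .
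$$

**Fact 1.** Between packets, $\mathrm dy=\mathrm dv$ and $V$ is constant. Each packet maps $y$ to $py$ and $X:=(Y,Z)$ to $PX$, where $P:=\operatorname{diag}(p^2,p)$.

*Proof.* Between packets, $e$ changes by an $\mathcal F_\infty$-measurable increment. A packet multiplies $e$ by an independent Bernoulli variable with mean $p$. ∎

**Fact 2.** Between packets, $Y$ and $Z$ have drift $n$, and $\frac12Z^2-\alpha Y^2$ has drift $nZ$.

*Proof.* By Itô's formula, $\mathrm dY=\mathrm dZ=n\,\mathrm dt+2y^\top\mathrm dv$. Hence $Z^2$ has drift $2nZ+4Y$, and $Y^2$ has drift $2(n+2)Y$. ∎

We will also allow an $\mathcal F_0$-measurable initial error $e_0\in L^4$. Since
$$
|e(t)|\le|e_0|+2\sup_{s\le t}|v(s)|, \tag{2}
$$
all stochastic integrals below are martingales on bounded time intervals.

We now define the *expected-error rule with $m$ copies*. The sender stores a reference $\bar v$, initially zero, and sends $m$ packets whenever
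$$
|v(t)-\bar v|=\Delta .
$$
After each packet, it updates
$$
\bar v\leftarrow p\,\bar v+(1-p)\,v(t).
$$
By Fact 1, $v-\bar v=y$. Unlike the level rule, this rule moves its reference only part of the way to the transmitted value.

**Lemma 1.** The expected-error rule with $m$ copies has $RD/n=m\,c_n(p^m)$, where
$$
c_n(p):=\frac{\kappa(1+p^2)+p}{1-p^2}=\frac{1+p}{2(1-p)}-\alpha\,\frac{1+p^2}{1-p^2}. \tag{3}
$$

*Proof.* Let $m=1$. After the first event, $|y|$ runs through independent, identically distributed cycles from $p\Delta$ to $\Delta$. Optional stopping for $Y$ and $Y^2$ shows that a cycle has mean length $(1-p^2)\Delta^2/n$ and that $\mathbb E\int Y\,\mathrm dt=\kappa(1-p^4)\Delta^4/n$ over a cycle.

Each event maps $V$ to $pV+p(1-p)\Delta^2$, so $V\to p\Delta^2$. Therefore
$$
D=\big(\kappa(1+p^2)+p\big)\Delta^2,\qquad R=\frac{n}{(1-p^2)\Delta^2}.
$$
Using $m$ copies replaces $p$ by $p^m$ and multiplies the rate by $m$. ∎

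Section 4 requires lower bounds on finite horizons, so we prove them in the following form.

**Definition 1.** A number $\gamma>0$ is *certified at $p$* if, for all $T,\varepsilon>0$, there is a constant $C$ such that
$$
\mathbb E\int_0^S|e|^2\,\mathrm dt+n\gamma T^2\,\mathbb E\nu(S)\ \ge\ (2n\gamma T-\varepsilon)\,\mathbb ES-C\big(1+\mathbb E|e_0|^4\big) \tag{4}
$$
for every rule, every initial error $e_0$ and every bounded stopping time $S$.

Taking $T=1/R$, $S=M\to\infty$ and then $\varepsilon\to0$ shows that every certified $\gamma$ satisfies $C_n(p)\ge\gamma$.

### 3.2 Optimal Event-Triggered Control

For $p=0$, the relative value function is known to be quartic in the error (Henningsson, 2012; Andrén et al., 2017). Under losses, we use a quadratic function of the two conditional moments $Y$ and $Z$.

**Theorem 1.** Let $n\ge2$ and $p\in[0,1)$, or let $n=1$ and $p\le2-\sqrt3$. Then $c_n(p)$ is certified at $p$. Consequently,
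$$
C_n(p)=c_n(p),
$$
and the expected-error rule with one copy is optimal for the link problem.

*Proof.* Set $\beta=1$ if $n\ge2$ and $\beta=2$ if $n=1$. Define the quadratic forms
$$
Q(X):=\tfrac12Z^2-\alpha Y^2+\beta(Z-Y)^2,\qquad G(X):=Q(X)-Q(PX).
$$
Explicitly,
$$
G(X)=(1-p^2)(\beta+\tfrac12)Z^2-2\beta(1-p^3)YZ+(1-p^4)(\beta-\alpha)Y^2 .
$$
The diagonal coefficients are positive. Since $(1-p^3)^2-(1-p^2)(1-p^4)=p^2(1-p)^2$, the determinant equals
$$
(1-p)^2\Big[(1+p)^2(1+p^2)\big(\kappa\beta-\tfrac\alpha2\big)-p^2\beta^2\Big].
$$
If $n\ge2$, then $\kappa-\alpha/2\ge1/8$ and $(1+p)^2(1+p^2)\ge8p^2$. If $n=1$, then $2\kappa-\alpha/2=1/6$, while $p\le2-\sqrt3$ gives $1+p^2\ge4p$ and $(1+p)^2\ge6p$. In both cases, $G$ is positive semidefinite.

Let $\theta:=nT$ and $X^*:=(I-P)^{-1}(\theta,\theta)$. The difference $Z-Y$ is the same at $X^*$ and at $PX^*$. The $\beta$-terms of $G(X^*)$ therefore cancel, and (3) yields
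$$
G(X^*)=\theta^2c_n(p).
$$
Write $G(\cdot,\cdot)$ for the symmetric bilinear form of $G$, and put
$$
H(X):=Q(X)-2G\big(X^*,(I-P)^{-1}X\big).
$$
At a packet,
$$
H(PX)-H(X)=G(X^*)-G(X-X^*)\le\theta^2c_n(p). \tag{5}
$$
Between packets, $Z-Y$ is constant, so Fact 2 shows that $H$ has drift
$$
nZ-\frac{2n}{\theta}G(X^*)=nZ-2n\theta c_n(p). \tag{6}
$$

On the cone $0\le Y\le Z$, we have $Q\ge\kappa Z^2$. Hence $H$ has a finite infimum $H_{\min}$ there. Combining (5) and (6) gives
$$
H_{\min}\le\mathbb EH(|e_0|^2,|e_0|^2)+n\,\mathbb E\!\int_0^S\!Z\,\mathrm dt-2n\theta c_n(p)\,\mathbb ES+\theta^2c_n(p)\,\mathbb E\nu(S).
$$
Dividing by $n$ proves (4), even with $\varepsilon=0$. Lemma 1 shows that the bound is attained. ∎

By (1) and (3), the relative saving of the one-copy rule over periodic control on the same lossy link is
$$
\frac{2}{n+2}\cdot\frac{1+p^2}{(1+p)^2}.
$$
This exceeds half of its lossless value for all $n$ and $p$. The relative saving of the level rule tends to zero as $p\to1$.

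**Remark 1.** Under the controller of Meister et al. (2022), any received packet resets the whole disagreement of $N$ scalar agents. With independent losses and no delay, this is the link problem with $n=N-1$ and $J=ND$. For $N\ge3$, every trigger that does not use the packet outcomes therefore satisfies
$$
J\ge N(N-1)\,c_{N-1}(p)/R,
$$
where $R$ is the total rate. A trigger with access to all disturbances attains equality.

### 3.3 Scalar Agents

For $n=1$, the optimal rule changes at $p=2-\sqrt3$. We will write the cost as an interaction energy and split its kernel into a positive semidefinite part and a nonnegative part, as in linear programming bounds for energy minimization (Cohn and Kumar, 2007). The interacting variables are nonnegative only in conditional mean, so a martingale argument is needed as well.

**Theorem 2.** Let $n=1$.

(a) For $2-\sqrt3\le p\le0.3$, the number $2c_1(p^2)$ is certified at $p$. Consequently,
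$$
C_1(p)=\frac{1+6p^2+p^4}{3(1-p^4)},
$$
and the expected-error rule with two copies is optimal for the link problem.

(b) For all $p\in(2-\sqrt3,1)$,
$$
\tfrac23c_2(p)\le C_1(p)<c_1(p)<\tfrac43C_1(p).
$$

*Proof.* We prove (a) in four steps. We may assume that $\mathbb E\nu(S)<\infty$.

*Step 1: The cost as a quadratic form.* Fix an integer $h$, and set $\sigma:=S\wedge t_h$ and $\mu:=\nu(S)\wedge h$. Replace each $t_k$ by $t_k\wedge\sigma$. This leaves the error before $\sigma$ unchanged and places all remaining packets at $\sigma$.

Let $(Y_k,Z_k)$ be the state just before packet $k$. Define $a_1:=Y_1$ and $a_k:=Y_k-p^2Y_{k-1}$ for $k\ge2$, with $a_k:=0$ for $k\le0$. Then $a_k=0$ for $k>\mu+1$, and Fact 1 gives
$$
Y_k=\sum_{j\ge0}p^{2j}a_{k-j},\qquad Z_k=\sum_{j\ge0}p^ja_{k-j}.
$$
Applying Fact 2 between consecutive packets and summing, we obtain
$$
\mathbb E\!\int_0^\sigma\! Z\,\mathrm dt+\frac{\mathbb E|e_0|^4}6
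=\mathbb E\sum_k\Big[\frac{1-p^2}2Z_k^2-\frac{1-p^4}3Y_k^2\Big]
=\mathbb E\langle a,Aa\rangle, \tag{7}
$$
where $A$ is convolution on $\mathbb Z$ with the kernel
$$
A(d)=\tfrac12p^{|d|}-\tfrac13p^{2|d|}.
$$
Let $\mathcal G_k:=\mathcal F_{t_k\wedge\sigma}$, with $\mathcal G_k:=\mathcal F_0$ for $k\le0$. Since $Y$ has drift one,
$$
s_k:=\mathbb E[a_k\mid\mathcal G_{k-1}]\ge0,\qquad \mathbb E\sum_ka_k\ge\mathbb E\sigma .
$$
By (2), $|a_k|\le\Xi:=(|e_0|+2\sup_{t\le S}|v(t)|)^2$. This bound is square integrable, and Doob's inequality gives $\mathbb E\Xi\le2\mathbb E|e_0|^2+32\,\mathbb ES$.

*Step 2: Splitting the kernel.* As a function of $x=\cos\omega$, the Fourier symbol of $A$ is
$$
f(x)=\frac{1-p^2}{2(1+p^2-2px)}-\frac{1-p^4}{3(1+p^4-2p^2x)}.
$$
Put
$$
\delta:=-\frac{f(-1)}2=\frac{(1-p)(4p-1-p^2)}{12(1+p)(1+p^2)}. \tag{8}
$$
On the given interval, $0\le\delta\le(0.733\cdot0.11)/(12\cdot1.267\cdot1.071)<1/200$.

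Let $A_1$ be obtained from $A$ by subtracting $\delta$ at $d=\pm1$. Its kernel is nonnegative and sums to
$$
\gamma:=f(1)+f(-1)=2c_1(p^2).
$$
Its symbol $f_1(x)=f(x)-2\delta x$ vanishes at $x=-1$. For $x\in(-1,1]$,
$$
\begin{aligned}
\frac{f_1(x)}{2(1+x)}&=\frac{p(1-p)}{2(1+p)(1+p^2-2px)}-\frac{p^2(1-p^2)}{3(1+p^2)(1+p^4-2p^2x)}-\delta\\
&\ge\frac{p(1-p)}{2(1+p)^3}-\frac{p^2}{3(1-p^4)}-\frac1{200}.
\end{aligned}
$$
The last expression decreases on $[2-\sqrt3,0.3]$. At $p=0.3$, it exceeds $0.04779-0.03025-0.005>1/80$. By Parseval's identity,
$$
\langle z,A_1z\rangle\ge\frac1{80}\sum_k(z_k+z_{k+1})^2 \tag{9}
$$
for every finitely supported sequence $z$.

*Step 3: The martingale argument.* Fix an integer $L\ge1$. Let $b_k:=T$ for $1-L\le k\le\mu+1+L$ and $b_k:=0$ otherwise. The variables $b_k$ and $b_{k+1}$ are $\mathcal G_{k-1}$-measurable, because $\{\mu\ge j\}\in\mathcal G_j$ for all $j$. With $z:=a-b$,
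$$
\langle a,Aa\rangle=\Big[\langle z,A_1z\rangle+2\delta\sum_ka_ka_{k+1}\Big]+2\langle a,A_1b\rangle-\langle b,A_1b\rangle. \tag{10}
$$

Set $\xi_k:=a_k-s_k$ and $\eta_k:=z_k+s_{k+1}-b_{k+1}$. Since $\eta_k$ is $\mathcal G_k$-measurable,
$$
\mathbb E(z_k+z_{k+1})^2=\mathbb E\eta_k^2+\mathbb E\xi_{k+1}^2 .
$$
Since $s_ks_{k+1}\ge0$ and $\eta_k-\xi_k-s_{k+1}$ is $\mathcal G_{k-1}$-measurable,
$$
\mathbb E[a_ka_{k+1}]\ge\mathbb E[\xi_ks_{k+1}]=\mathbb E[\xi_k\eta_k]-\mathbb E\xi_k^2 .
$$
Use (9) and complete the square in $\eta_k$. The bracket in (10) then has expectation at least
$$
\Big(\frac1{80}-2\delta-80\delta^2\Big)\sum_k\mathbb E\xi_k^2\ge0 .
$$

*Step 4: The remaining terms.* The kernel of $A_1$ is nonnegative, so $\langle b,A_1b\rangle\le\gamma T^2(\mu+2L+1)$. It is also bounded by $p^{|d|}/2$, so
$$
\sum_{k=1}^{\mu+1}\big|(A_1b)_k-\gamma T\big|\le\frac{Tp^{L+1}}{(1-p)^2}\le Tp^L .
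$$
Consequently,
$$
\mathbb E\langle a,Aa\rangle\ge2\gamma T\,\mathbb E\sigma-2Tp^L\,\mathbb E\Xi-\gamma T^2\big(\mathbb E\nu(S)+2L+1\big).
$$
Choose $L$ with $64Tp^L\le\varepsilon$, insert this bound in (7), and let $h\to\infty$. This proves (4). Lemma 1 completes the proof of (a).

For (b), apply the function $H$ constructed for $n=2$, with $\theta=T$, to the scalar process. Inequality (5) is unchanged. The drift is now $\frac32Y+V-2Tc_2(p)\le\frac32Z-2Tc_2(p)$, so $\frac23c_2(p)$ is certified.

Next, $2c_1(p^2)-c_1(p)=f(-1)<0$ by (8), so $C_1(p)<c_1(p)$. Finally,
$$
\frac{c_1(p)}{\frac23c_2(p)}=\frac{1+6p+p^2}{1+4p+p^2}<\frac43 .\qquad ∎
$$

### 3.4 Many Receivers with Acknowledgments

With one receiver, instantaneous acknowledgments are valuable. Level triggering with repetition until success gives $RD/n=\kappa/(1-p)$, which is less than $c_n(p)$ for $p>0$. This benefit disappears when many receivers lose packets independently. In this subsection only, we drop Assumption 1.

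**Theorem 3.** Let $(n,p)$ be as in Theorem 1. Suppose that each packet is lost independently with probability $p$ at each of $K$ receivers, and that the sender learns all outcomes immediately. Let $D$ be the long-run mean-square error averaged over the receivers. Every rule of rate at most $R$ satisfies
$$
RD/n\ge(1-C/K)\,c_n(p),
$$
where $C$ depends only on $n$ and $p$. The expected-error rule attains $c_n(p)$ without using the acknowledgments.

*Proof.* Let $e^1,\dots,e^K$ be the receivers' errors. Redefine $y$ and $Z$ as the averages of $e^j$ and $|e^j|^2$. Let $F$ be the average of $|e^j|^4$, so that $Y^2\le Z^2\le F$. Between packets, (6) still holds, and $F$ has drift $2(n+2)Z$.

A packet with loss indicators $\chi_j$ multiplies $F$ by $p$ in conditional mean. It maps $X$ to $PX+(2p\,y^\top g+|g|^2,\zeta)$, where
$$
g:=\frac1K\sum_j(\chi_j-p)e^j,\qquad \zeta:=\frac1K\sum_j(\chi_j-p)|e^j|^2 .
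$$
Given the past, $g$ and $\zeta$ are centered, with $\mathbb E|g|^2\le Z/K$, $\mathbb E|g|^4\le4F/K$ and $\mathbb E\zeta^2\le F/K$.

The function $H$ has a constant Hessian and a gradient of size $O(\theta+Z)$. Its conditional mean after the packet is therefore at most $H(PX)+C'(\theta^2+F)/K$, with $C'=C'(n,p)$.

Now consider $H+C'F/((1-p)K)$, which is bounded below. By (5), it increases in mean by at most $\theta^2(c_n(p)+C'/K)$ per packet. Its drift is $(n+C''/K)Z-2n\theta c_n(p)$, with $C''=C''(n,p)$. Hence
$$
(n+C''/K)\,D\ge2n\theta c_n(p)-\theta^2\big(c_n(p)+C'/K\big)R .
$$
Taking $\theta=n/R$ proves the bound. The last claim is Lemma 1, applied to each receiver. ∎

## 4. Medium Access Control Protocols

We return to $N$ agents under Assumption 1. Each packet occupies the medium for a time $\tau$. With agent rates $R_i$, the network load and the normalized cost are
$$
\rho:=\tau\sum_iR_i,\qquad \tilde J:=\frac{J}{n\tau N^2(N-1)} .
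$$
Both are invariant under Brownian scaling, so we choose the time unit such that $\tau=1/N$.

### 4.1 Time Division Multiple Access

For $\rho\le1$, the agents can transmit in turn with period $1/\rho$. There are no losses and the delay is $\tau$, so
$$
\tilde J_{\rm TDMA}=\frac1{2\rho}+\frac1N .
$$

### 4.2 Pure ALOHA

**Assumption 2.** Each triggered packet waits for an independent time, uniform on $[0,w]$, before its transmission starts. It is lost if and only if it overlaps a transmission of another agent. A received packet takes effect $w+\tau$ after it was triggered. As $N\to\infty$, we have $w\to0$ and $w/\tau\to\infty$.

The random wait is thus long compared with one packet and short compared with one TDMA round. Interference among an agent's own packets is not modeled.

**Assumption 3.** The pairs of disturbance and triggering rule are independent across agents and independent of the waiting times. Each agent's triggering times form a stationary point process on $(0,\infty)$ with finite intensity $R_i$. Their joint law with $v_i$ is unchanged when $v_i$ is replaced by $-v_i$.

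Independence and stationarity express that the agents have neither channel feedback nor a common schedule. The rules may differ between agents and may depend on $N$.

Let $e_i^0$ be the error that would result from the same losses without delay. The symmetry in Assumption 3 gives $\mathbb E[e_i^\top e_j]=0$ for $i\ne j$. The fate of a packet does not depend on later increments of its sender's disturbance, so the delay adds $n(w+\tau)$ to each mean-square error. Therefore
$$
\tilde J=w+\tau+\limsup_{M\to\infty}\frac1{nNM}\sum_i\int_0^M\mathbb E|e^0_i|^2\,\mathrm dt. \tag{11}
$$

Let $\pi_i(s)$ be the fraction of start times in $[s,s+w]$ at which a transmission of agent $i$ would collide. This random function depends only on the other agents. Given everything except agent $i$'s waiting times, its packets are lost independently, with probabilities $\pi_i(t_k^i)$. Write
$$
p(r):=1-e^{-2r}.
$$

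**Lemma 2.** Under Assumption 2, let the agents' triggering processes be independent and stationary on $(3w,\infty)$, with $\tau\sum_jR_j\to r$. Suppose that, for a constant $B$, their packet counts in intervals $I\subset(3w,\infty)$ of length $3w$ satisfy $\mathbb E\nu_j(I)^2\le B\,\mathbb E\nu_j(I)$. Then
$$
\sup_i\sup_{s\ge5w}\mathbb E|\pi_i(s)-p(r)|\to0 .
$$

*Proof.* Jensen's inequality gives $3wR_j\le B$, so $\max_j\tau R_j\to0$.

Take $h\in\{1,2\}$ points of $[s,s+w]$, more than $2\tau$ apart if $h=2$. Let $W_j$ count the transmissions of agent $j$ that start within $\tau$ of one of them. For large $N$, these packets were triggered in a fixed interval $I$ of length $3w$. Hence
$$
\mathbb EW_j=2h\tau R_j,\qquad
\mathbb E[W_j(W_j-1)]\le\Big(\frac{2h\tau}w\Big)^2\mathbb E\nu_j(I)^2\le\frac{12B\tau}{w}\,\mathbb EW_j .
$$
It follows that $\mathbb P(W_j\ge1)=2h\tau R_j(1-o(1))$. By independence, the probability that all $h$ points are collision-free tends to $e^{-2hr}$, uniformly.

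Average over the points, noting that pairs within $2\tau$ of each other have vanishing proportion. The first two moments of $1-\pi_i(s)$ then tend uniformly to $e^{-2r}$ and $e^{-4r}$. ∎

By Theorems 1 and 2, $C_n(p)$ is continuous and strictly increasing on the range where we have determined it. It equals $1/2$ at
$$
p_1=\sqrt{\frac{\sqrt{41}-6}5}\approx0.284,\qquad
p_n=\frac{\sqrt{n^2+8n+8}-n-2}{2(n+1)}\quad(n\ge2).
$$
Set $\rho_n:=-\frac12\ln(1-p_n)$.

**Theorem 4.** Under Assumptions 1–3, let $\tilde J_N^*(\rho)$ be the infimum of $\tilde J$ over all triggering rules with load at most $\rho>0$.

(a) If $n\ge2$, or if $n=1$ and $p(\rho)\le0.3$, then
$$
\lim_{N\to\infty}\tilde J^*_N(\rho)=\min_{0<r\le\rho}\frac{C_n(p(r))}{r}.
$$

(b) For every $n\ge1$,
$$
\lim_{N\to\infty}\tilde J_N^*(\rho)<\frac1{2\rho}\quad\text{if }\rho<\rho_n,\qquad
\liminf_{N\to\infty}\tilde J_N^*(\rho)>\frac1{2\rho}\quad\text{if }\rho>\rho_n .
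$$

*Proof.* Let $\Gamma(p):=C_n(p)$ for $n\ge2$ and $\Gamma(p):=C_1(p\wedge0.3)$ for $n=1$. Steps 1 and 2 show that, for all $n$ and $\rho$,
$$
\liminf_{N\to\infty}\tilde J_N^*(\rho)\ge\min_{0<r\le\rho}\frac{\Gamma(p(r))}r. \tag{12}
$$

*Step 1: Separating large bursts.* Take a sequence of schemes whose costs converge to the left side of (12). For an integer $B$, call packet $k$ of an agent *crowded* if $k>B$ and $t_k-t_{k-B}\le3w$. Every interval of length $3w$ contains at most $B$ uncrowded packets of that agent. On $(3w,\infty)$, these packets form a stationary process of some intensity $R_i^B\le R_i$.

Pass to a diagonal subsequence along which $\tau\sum_iR_i^B\to r_B$ for every $B$. The numbers $r_B$ increase to some $r\in[0,\rho]$.

If $r>0$, choose $p'<p(r)$, with $p'\le0.3$ when $n=1$. If $r=0$, choose $p'=0$. Then $\gamma:=C_n(p')$ is certified at $p'$. Apply Lemma 2 to the uncrowded packets, and note that crowded packets only add interference. For all sufficiently large $B$,
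$$
\epsilon_N:=\sup_i\sup_{s\ge5w}\mathbb P(\pi_i(s)<p')\to0 .
$$

*Step 2: Reduction to the link problem.* Fix agent $i$ and write $\pi_k:=\pi_i(t_k)$. Call packet $k$ *regular* if it is uncrowded and $\pi_k\ge p'$. Without changing the law of $e_i^0$, generate the losses from independent uniform variables $U_k$ and Bernoulli variables $\chi_k$ with mean $p'$:

- An irregular packet is lost if $U_k<\pi_k$.
- A regular packet is discarded if $U_k<(\pi_k-p')/(1-p')$. Otherwise, it is lost if $\chi_k=1$.

Include the $U_k$ and the function $\pi_i$ in $\mathcal F_0$. They are independent of agent $i$'s disturbance and rule, so $v_i$ remains a Brownian motion. Received irregular packets now occur at stopping times. The regular packets that are not discarded form a triggering rule for the link problem with loss probability $p'$.

Set $S'_0:=0$. For $j\ge1$, let $S_j$ be the first triggering time of a received irregular packet in $[S'_{j-1},\infty)$, and let $S'_j:=S_j+w$. On each interval $[S'_{j-1},S_j)$, the error $e_i^0$ evolves as in the link problem.

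Add the earlier outcomes $\chi_k$ to the initial information of this interval. The later outcomes remain independent of that information and of the rule. The initial error is now known. For $j\ge2$, it is bounded by
$$
2\sup_{s\le w}|v_i(S_{j-1}+s)-v_i(S_{j-1})|,
$$
whose fourth moment given $\mathcal F_{S_{j-1}}$ is at most one for large $N$.

Let $\Lambda$ count the $S_j$ in $[0,M]$, and take $\varepsilon<2n\gamma T$. Apply (4) to each interval, truncated at $M$ and conditioned on starting before $M$. There are at most $\Lambda+1$ such intervals, of total length at least $M-w\Lambda$. Summing gives
$$
\int_0^M\mathbb E|e_i^0|^2\mathrm dt+n\gamma T^2(R_i^BM+B)\ge(2n\gamma T-\varepsilon)(M-w\,\mathbb E\Lambda)-2C(\mathbb E\Lambda+1). \tag{13}
$$

If a crowded packet is triggered at $S_j$, then $[S_j-3w,S_j]$ contains at least $B$ packets. The $S_j$ are at least $w$ apart, so each packet belongs to at most four such intervals. At every other $S_j$, a packet with $\pi_k<p'$ is triggered. Since $\pi_i$ is independent of agent $i$'s triggering times,
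$$
\mathbb E\Lambda\le R_iM(4/B+\epsilon_N)+5wR_i .
$$

Insert this in (13), divide by $nM$, and average over $i$. Let $M\to\infty$, $N\to\infty$, $B\to\infty$ and $\varepsilon\to0$, in this order. The constant $C$ does not depend on $M$, $N$ or $B$. By (11), the limiting cost is at least $\gamma(2T-rT^2)$.

If $r=0$, this bound tends to infinity with $T$. Otherwise, take $T=1/r$ and let $p'$ increase to its upper limit. This proves (12).

*Step 3: Attaining the bound.* Under the conditions of (a), fix $r\in(0,\rho]$. Let every agent use the optimal rule of Theorem 1 or 2 for loss probability $p(r)$ and rate $r$. Draw $|v-\bar v|$ initially from its stationary law, with a uniformly distributed direction. Assumption 3 then holds. The initial offset is multiplied by $p(r)$ at each packet, so it does not affect the long-run link cost.

The events of each agent form a stationary renewal process whose law does not depend on $N$. Conditioning on the earlier of two events shows that the moment condition of Lemma 2 holds with a fixed $B$.

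It remains to control long runs of collisions. We use two standard properties of the density of the Brownian exit time from a ball. It is bounded on $[1/2,\infty)$, uniformly in the starting point. For a fixed interior starting point, it is bounded and decays exponentially, so the associated renewal density is bounded. Hence, given the past up to time $s$, each agent's packet intensity after $s+1/2$ is at most a constant $\lambda$.

Given the same past, agent $i$ triggers in $[s+1,s+2]$ with probability at least $\mathbb P(|v(1)|>2\Delta)$. The agents are conditionally independent. For large $N$, the first such packet is therefore received with probability at least $(1-2\lambda/N)^N$, and its fate is determined by time $s+3$.

It follows that the age of the value held in $e_i^0(t)$ exceeds $3j$ with probability at most $(1-\delta_0)^j$, where $\delta_0>0$ is independent of $N$ and $t$. Split according to this age and apply the Cauchy–Schwarz inequality and the Brownian maximal inequality. This bounds $\mathbb E|e_i^0(t)|^4$ by a constant times $\sum_j(j+1)^2(1-\delta_0)^{j/2}$, uniformly in $t$ and large $N$. The same argument applies under independent losses.

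Couple the collisions with independent losses by comparing common uniform variables with $\pi_i(t_k)$ and with $p(r)$. For $t\ge3j+5w$, the two resulting errors differ at time $t$ with probability at most
$$
3jr\sup_{s\ge5w}\mathbb E|\pi_i(s)-p(r)|+(1-\delta_0)^j .
$$
Let $N\to\infty$ and then $j\to\infty$. Lemma 2, the fourth-moment bounds and (11) give $\tilde J\to C_n(p(r))/r$. Together with (12), this proves (a).

*Step 4: The critical load.* For $\rho<\rho_n$, take $r=\rho$ in (a).

For the other direction, we first show that $C_n(p)/p$ decreases on $(0,p_n]$. From (3),
$$
\frac{p\,c_n'(p)}{c_n(p)}=1-\frac{\kappa}{c_n(p)}+\frac{2p^2}{1-p^2}.
$$
On the one-copy branch, $c_n\le1/2$, $\kappa\ge1/6$ and $p<0.3$, so this expression is below one. On the two-copy branch, $c_1(p^2)\le1/4$, so $pC_1'(p)/C_1(p)\le2(1-\frac23+0.02)<1$.

Since $p(r)/r$ also decreases, $\Gamma(p(r))/r\ge1/(2\rho_n)$ for $r\le\rho_n$. For $r>\rho_n$, we have $\Gamma(p(r))>1/2$. Thus, if $\rho>\rho_n$, the minimum in (12) exceeds $1/(2\rho)$. ∎

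## 5. Numerical Evaluation

The table lists $RD/n$ for the link problem, computed from the formulas above. The two intervals combine Theorem 2(b) with Lemma 1 for $m=3$ and $m=19$, respectively.

| $p$ | Periodic | Level, $n=1$ | Optimal, $n=1$ | Level, $n=2$ | Optimal, $n=2$ |
|---|---|---|---|---|---|
| 0 | 0.500 | 0.167 | 0.167 | 0.250 | 0.250 |
| 0.2 | 0.750 | 0.417 | 0.389 | 0.500 | 0.479 |
| 0.3 | 0.929 | 0.595 | 0.520 | 0.679 | 0.629 |
| 0.5 | 1.500 | 1.167 | [0.722, 0.897] | 1.250 | 1.083 |
| 0.9 | 9.500 | 9.167 | [4.745, 5.899] | 9.250 | 7.118 |

At $p=0.9$, scalar level triggering saves less than $4\%$ over periodic control. The expected-error rule with repetition saves about $38\%$.

The critical ALOHA loads are $\rho_1\approx0.167$, $\rho_2\approx0.121$ and $\rho_3\approx0.096$. For $n=2$, the limit in Theorem 4(a) is never below approximately $3.13$, which is reached near load $0.35$. TDMA reaches $0.5$ at full load.

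## 6. Conclusion

We solved the triggering problem for a reset-controlled Brownian integrator with independent, unacknowledged losses, for all loss rates in dimension at least two and for $p\le0.3$ in dimension one. Moving the trigger reference only partly toward the transmitted value preserves a fixed share of the advantage of ETC at every loss rate. On a large unsynchronized ALOHA network satisfying Assumptions 2 and 3, ETC can beat TDMA below the explicit load $\rho_n$, and no trigger can do so above it.

The exact scalar optimum for $p>0.3$ remains open. Our lower bounds also concern the reset controller only. Other impulse sizes, or receivers that extrapolate between packets, lie outside them, and the joint optimization of trigger and controller is a natural next problem.
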